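# How Much Does a Byzantine Worker Cost? Download versus Side Information in Black-Box Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Folded Lagrange coded computing (FLCC) breaks the unique-decoding barrier by letting the master evaluate the target polynomial at a few points itself. We ask how far such side information can go. We study one-round schemes for a scalar black-box polynomial of degree $D\ge2$ in sufficiently many variables. The master picks its $t$ points before seeing any response, never outputs a wrong result, and fails with probability at most $\eta$ against an adversary that sees all shares. Let $K$ be the number of inputs per symbol returned by a worker, and let $\tau=t/\log_q(1/\eta)$. For large fields and batches, we prove that tolerating $S$ stragglers, $A$ Byzantine workers and $T$ colluders requires
$$N\ \ge\ K+DT+S+A+(D-1)\min\Big\{\frac{A}{\tau+D-1},\ \frac K\tau\Big\}$$
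workers, even with nonlinear encoders and responses. We give a matching scheme for every positive integer $\tau$. It improves the rate of FLCC by a factor approaching $D$, at the price of more computation at the workers.

## I. Introduction

In coded computing, a master asks $N$ workers to evaluate a polynomial $g$ of degree $D$ on encoded data. The encoding must overcome $S$ stragglers and $A$ Byzantine workers, and must hide the data from any $T$ workers. Lagrange coded computing (LCC) [1] processes $K$ inputs for each symbol that a worker returns, using $N=(K+T-1)D+S+2A+1$ workers.

Soleymani, Ali, Mahdavifar and Avestimehr [2] removed the factor two in front of $A$. In their scheme, FLCC, the master list-decodes the responses and prunes the list with a negligible number of its own evaluations of $g$. We call these *trusted evaluations*. FLCC needs about $DK+DT+S+A$ workers. Cross subspace alignment (CSA) codes [3] remove a different factor. Their workers return sums of evaluations, and $K+DT+S+2A$ workers suffice without side information.

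Can both factors be removed at once? The difficulty is that FLCC makes use of its factor $D$. The master learns $g$ along a whole curve through the inputs, which is why one point of that curve can test all the outputs. When the trusted evaluations are made in parallel with the workers, as in the probabilistic pruning of [2], we show that some of this redundancy must remain, and we determine how much.

### A. Our contributions

Suppose that the master makes $t$ trusted evaluations over $\mathbb F_q$ and fails with probability $\eta$. The relevant parameter is $\tau=t/\log_q(1/\eta)$, the number of trusted evaluations per $q$-ary digit of reliability. The following results are asymptotic in the field and batch sizes, in the black-box model of Section III.

1. We prove the bound in the abstract for scalar polynomials in sufficiently many variables and decoders that flag their failures. Encoders, responses and decoders may be nonlinear. Allowing undetected errors can gain at most a factor of two in $\tau$.

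2. We attain the bound for every integer $\tau\ge1$. When adversaries are few, each one therefore costs exactly $1+\frac{D-1}{\tau+D-1}$ workers. Among integer values of $\tau$, the rate of FLCC is optimal if and only if $\tau=1$ and $2A\ge N-S-DT$.

3. We separate the two pruning modes of [2]. Over suitable extension fields, a master that waits for the responses approaches $N=K+DT+S+A$ with one trusted evaluation and no failures.

### B. Related work

The converse in [1] concerns linear encoders and has no trusted evaluations. Fosli, Ishai, Kolobov and Wootters [4] found the optimal download rate of linear homomorphic secret sharing with honest servers. Lower bounds on a master's local computations are known for replicated tasks [5], [6], where the master chooses what to compute after seeing disagreements. Reed–Solomon codes over prime fields can now be list-decoded up to capacity without folding [7], [8]. This does not change the rate of FLCC.

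Testing a batch of evaluations along a curve is also the basis of Williams' Merlin–Arthur proof [9]. Lower bounds for such proofs usually repeat the verifier and take a union bound over all proofs; see [10]. We use an entropy version of that idea, with a conditioning step similar to that of [11]. We must count only the download in excess of the outputs, and we need the exact constant. The constant comes from the splitting theorem of Lovitz and Petrov [12].

Our scheme uses the alignment of [3], the folding and pruning of [2], and field traces as in Reed–Solomon repair [13]. Its new element is to certify only part of the batch, in a way that protects the rest.

Section II gives background, and Section III states the model and the main theorem. The converse is proved in Section IV and the scheme is given in Section V. Section VI concludes.

## II. Background

We write $[k]=\{1,\dots,k\}$. Entropy, mutual information and divergence are measured in base $q$.

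### A. Product tensors

A finite multiset of nonzero vectors is *connected* if it has no partition into two nonempty parts whose spans meet only in zero. Every such multiset decomposes into connected components, and its span is the direct sum of their spans. In a component with at least two elements, each element lies in the span of the others.

**Lemma 1** (Splitting theorem [12, Theorem 4]). *Consider a connected multiset of at least two nonzero product tensors in $E_1\otimes\dots\otimes E_D$, over any field, with $D\ge2$. If their $d$-th factors span a space of dimension $\Delta_d$, then the tensors span a space of dimension at least $1+\sum_d(\Delta_d-1)$.*

### B. Folded Lagrange coded computing

FLCC passes a random curve of degree less than $(K+T)m$ through $Km$ inputs. Each worker evaluates $g$ at $m$ points of the curve. The decoder of [14], with parameter $s$, confines the composed polynomial to an affine space of dimension less than $s$. Then $t\ge s-1$ random trusted evaluations either identify it or lead to a declared failure. With the other parameters fixed, the failure probability is $O(q^{-(t-s+2)})$ [2, Theorem 2]. Taking $1\ll s\ll t\ll m$ gives $K\to(N-S-A-DT)/D$ and $\tau\to1$.

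## III. System Model

Fix $D\ge2$, $A\ge1$, $S,T\ge0$ and $N$, and put
$$W=N-S-A-DT,\qquad a=\min\{A,W\}.$$
We assume $W\ge1$ and $q>D$. The master holds $X=(X_1,\dots,X_k)$ with $X_j\in\mathbb F_q^n$. It wants $y=(g(X_1),\dots,g(X_k))$, where $g:\mathbb F_q^n\to\mathbb F_q$ is any polynomial of total degree at most $D$. A *scheme* accesses $g$ only through evaluations, as follows.

1. From $X$ and finitely many private coins $\omega$, the master computes $N$ shares and a list $P$ of $t\ge1$ trusted points. A share consists of at most $m$ points of $\mathbb F_q^n$ and arbitrary auxiliary data.
2. An honest worker returns a function of its share and of the values of $g$ at its points. The response alphabet has size at most $q^\ell$.
3. The master decodes from $X$, $\omega$, the received responses and $g(P)$.

We require the following guarantees, which are those of probabilistic pruning in [2].

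- The joint distribution of any $T$ shares does not depend on $X$.
- If at most $S$ responses are missing and at most $A$ others are altered, the master outputs $y$ or declares failure.
- Failure has probability at most $\eta$ for all $g$ and $X$. The adversary may know $g$, $X$ and all shares, but nothing more about $\omega$.

The *rate* is $k/\ell$. In FLCC, $\ell=m$ and the rate is $K$.

**Definition 1.** The pair $(K,\tau)$ is *achievable* if there is a sequence of schemes with $n\ge k+Tm$ for which
$$q\to\infty,\qquad \frac tk\to0,\qquad \frac k\ell\to K,\qquad \limsup\frac{t}{\log_q(1/\eta)}\le\tau .$$

Some lower bound on $n$ is necessary, since for fixed $n$ the master could interpolate $g$ by itself. For $T=0$ the definition puts no limit on the workers' computation. Our schemes work for every $n$, with $m$ independent of $n$.

**Theorem 1.** *Let*
$$K^*(\tau)=W-a\,\frac{D-1}{\tau+D-1}.$$
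*For every real $\tau>0$, an achievable pair satisfies $K\le K^*(\tau)$. For every integer $\tau\ge1$, the pair $(K^*(\tau),\tau)$ is achievable.*

Solving $K\le K^*(\tau)$ for $N$ gives the inequality in the abstract.

## IV. Limits of Pruning with Side Information

We prove a finite bound in terms of
$$\delta=W\ell-k+t+2\eta k,\qquad \sigma=k-(W-a)\ell .$$
Up to small terms, $\delta$ is the amount by which $W$ responses are longer than the outputs. The quantity $\sigma$ is the amount by which $W-a$ responses are shorter than the outputs.

**Theorem 2.** *Let $1/\epsilon\ge2$ be an integer. Every scheme with $n\ge k+Tm$, $k\ge8Dt/\epsilon^2$ and $\sigma>4\epsilon k$ satisfies*
$$\frac{\log_q(1/\eta)}{t}\le\frac{(1+\epsilon)^2}{1-\epsilon}\cdot\frac{\delta}{(D-1)(\sigma-4\epsilon k)}+\frac{9D}{\epsilon}\log_q\frac2\epsilon. \tag{1}$$

In the proof, the adversary simulates $s$ draws of the trusted points. Given $y$, their values carry at most $\delta$ symbols of information about $W$ responses, so some draw adds only about $\delta/s$. Together the draws constrain only about $st/(D-1)$ outputs. While this number is below $\sigma$, the adversary can forge responses that agree with the earlier draws and change $y$. The forgery then survives the real test with probability about $q^{-\delta/s}$.

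### A. A random polynomial

Partition the workers into $S$ stragglers, a set $\mathcal A$ of size $A$, $D$ groups of size $T$, a set $\mathcal W_0$ of size $W-a$, and a set $\mathcal W_1$ of size $a$. The stragglers never respond. Write $\hat x=(1,x)$. Let $U_d\subseteq\mathbb F_q^{n+1}$ be the span of the vectors $\hat x$ over the points sent to group $d$, and put
$$E_d=\mathbb F_q^{n+1}/U_d,\qquad \langle x\rangle=\bigotimes_{d=1}^D(\hat x+U_d).$$

Choose $X$ uniformly. By privacy, each $U_d$ is independent of $X$, and $\dim U_d\le Tm$. The probability that $\hat X_j$ lies in $U_d+\operatorname{span}(\hat X_1,\dots,\hat X_{j-1})$ is therefore at most $q^{Tm+j-2-n}$. Summing over $j$ and $d$ gives at most $D/(q(q-1))\le1/2$. So with probability at least $1/2$,
$$\hat X_1,\dots,\hat X_k\text{ are linearly independent in every }E_d. \tag{2}$$

Given $X$ and $\omega$, draw independent uniform linear functionals $G_0$ on $(\mathbb F_q^{n+1})^{\otimes D}$ and $G_1$ on $\bigotimes_dE_d$. Set
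$$g(x)=G_0(\hat x^{\otimes D})+G_1(\langle x\rangle).$$
This polynomial has degree at most $D$. It is independent of $(X,\omega)$ because $G_0$ is uniform, so every attack has average failure probability at most $\eta$. We may let the adversary know $G_0$ and $G_1$. Indeed, they are independent of $\omega$ given $X$ and the shares, so it can sample them from their conditional law given its view.

The adversary can use its best attack for each value of $X$, the shares and $G_0$. Hence some such value satisfies (2) and has conditional failure probability at most $2\eta$ under every attack. **We fix this value until the end of the proof of Theorem 2.**

Now $G_1$ is uniform and independent of $\omega$. By (2), $y$ is uniform on $\mathbb F_q^k$. The honest responses of the $D$ groups are constants, since $\langle x\rangle=0$ at their points. Let $R$ denote the honest responses of $\mathcal W_0\cup\mathcal W_1$, and $R_0$ those of $\mathcal W_0$.

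**Lemma 2.** $H(R\mid y)\le\delta$.

*Proof:* Let $\mathcal A$ send fixed symbols. The master's output is then a function of $(R,\omega,g(P))$, and it equals $y$ unless failure is declared. Thus $H(y\mid R,\omega,g(P))\le2\eta k$. It follows that $H(y\mid R)=H(y\mid R,\omega)\le t+2\eta k$. Finally, $H(R\mid y)=H(R)-k+H(y\mid R)$ and $H(R)\le W\ell$. ∎

### B. The outputs constrained by a list of points

Let $Q$ be a list of points. Define $J(Q)$ as the set of $j$ for which $\langle X_j\rangle$ has a nonzero coefficient in some linear relation among $\langle X_1\rangle,\dots,\langle X_k\rangle$ and the $\langle p\rangle$, $p\in Q$. Since $G_1$ is uniform,
$$J\supseteq J(Q)\ \Longrightarrow\ y_{[k]\setminus J}\text{ is uniform and independent of }(y_J,g(Q)). \tag{3}$$

Points that involve only a few inputs need separate treatment. Put $j$ in $B(Q)$ if, for some $p\in Q$ and some $d$, the image of $\hat p$ in $E_d$ is a combination of at most $1/\epsilon$ of the $\hat X_i$ in which $\hat X_j$ has a nonzero coefficient. These expansions are unique by (2), so $|B(Q)|\le D|Q|/\epsilon$.

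**Lemma 3.** $|J(Q)\setminus B(Q)|\le(1+\epsilon)|Q|/(D-1)$.

*Proof:* Discard zero tensors, and decompose the multiset of all $\langle X_j\rangle$ and $\langle p\rangle$ into components. Each $\langle X_j\rangle$ with $j\in J(Q)$ lies in a component with at least two elements. Take such a component, with $\kappa\ge1$ inputs and $c$ points of $Q$. Its span has dimension at most $\kappa+c-1$. By Lemma 1 and (2),
$$c\ge2-\kappa+\sum_d(\Delta_d-1),\qquad \Delta_d\ge\kappa .$$

If $\kappa>1/\epsilon$, then $c\ge(D-1)(\kappa-1)\ge(D-1)\kappa/(1+\epsilon)$. If $\Delta_d>\kappa$ for all $d$, then $c\ge(D-1)\kappa$.

In the remaining case, $\kappa\le1/\epsilon$ and $\Delta_d=\kappa$ for some $d$. All $d$-th factors in the component are then combinations of its $\kappa$ inputs. Write one of its inputs $\langle X_j\rangle$ as a combination of the other elements, and extract the coefficient of $\hat X_j$ in the $d$-th factor. The other inputs contribute zero, so some point of $Q$ in the component has a nonzero coefficient. Hence all inputs of this component lie in $B(Q)$.

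Summing over the components of the first two kinds proves the lemma. ∎

We also use a covering fact. Suppose that a random set $B\subseteq[k]$ has size at most $b\le\epsilon k/2$ on an event of probability $p$. Then there is a fixed set $\Gamma$ with $|\Gamma|\le\epsilon k$ such that
$$\Pr[\text{the event holds and }B\subseteq\Gamma]\ge p\,(\epsilon/2)^b. \tag{4}$$
Indeed, a uniform subset of size $\lfloor\epsilon k\rfloor$ contains any given set of size at most $b$ with probability at least $((\epsilon k-b)/k)^b$.

From now on, put
$$b=\frac{4Dt}{\epsilon},\qquad s=\Big\lfloor\frac{(D-1)(\sigma-3\epsilon k)}{(1+\epsilon)t}\Big\rfloor\ \ge\ \frac{(D-1)(\sigma-4\epsilon k)}{(1+\epsilon)t}>0. \tag{5}$$
Both this lower bound on $s$ and the inequality $b\le\epsilon k/2$ follow from $k\ge8Dt/\epsilon^2$.

**Lemma 4.** *There are a fixed list $Q$, a fixed set $J$ with $|J|\le\sigma-\epsilon k$, and a set $\Omega$ of coin values with $\Pr[\Omega]\ge\frac\epsilon4(\epsilon/2)^{2b}$, such that for every $\omega\in\Omega$ the trusted list $P=P(\omega)$ satisfies*
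$$J(Q\cup P)\subseteq J,\qquad I\big(R;g(P)\mid y,g(Q)\big)\le(1+\epsilon)\delta/s .$$
*The mutual information is over $G_1$, with both lists fixed.*

*Proof:* We always have $|B(P)|\le b$. By (4), there is a set $\Gamma_1$ with $|\Gamma_1|\le\epsilon k$ and $\Pr[B(P)\subseteq\Gamma_1]\ge(\epsilon/2)^b$. Draw $P_1,\dots,P_s$ independently from the law of $P$ conditioned on this event. For each outcome, put $J_0=\Gamma_1$ and
$$J_i=\Gamma_1\cup J(P_1\cup\dots\cup P_i),\qquad I_i=I\big(R;g(P_i)\mid y,g(P_1),\dots,g(P_{i-1})\big).$$
The chain rule and Lemma 2 give $\sum_iI_i\le\delta$. The sets $J_i$ increase, and $B(P_1\cup\dots\cup P_s)\subseteq\Gamma_1$. So Lemma 3 gives
$$\sum_i|J_i\setminus J_{i-1}|\le\frac{(1+\epsilon)st}{D-1}\le 2st .$$

Choose $i$ uniformly from $[s]$. By Markov's inequality, $I_i\le(1+\epsilon)\delta/s$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. Similarly, $|J_i\setminus J_{i-1}|\le b$ except with probability at most $2t/b\le\epsilon/4$. Fix $i$ and $P_1,\dots,P_{i-1}$ so that both hold with probability at least $\epsilon/4$ over $P_i$.

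Apply (4) to this event and the set $J_i\setminus J_{i-1}$, obtaining $\Gamma_2$. Take $Q=P_1\cup\dots\cup P_{i-1}$ and $J=J_{i-1}\cup\Gamma_2$. Then
$$|J|\le2\epsilon k+\frac{(1+\epsilon)st}{D-1}\le\sigma-\epsilon k.$$
Removing the conditioning on $B(P)\subseteq\Gamma_1$ costs a second factor $(\epsilon/2)^b$. ∎

### C. The attack

*Proof of Theorem 2:* Take $Q,J,\Omega$ from Lemma 4, and put
$$C=(g(Q),y_J,R_0),\qquad Z=(R,y).$$
The adversary draws a second polynomial $g'$ from the conditional law of $g$ given $C$. Let $Z'=(R',y')$ be the corresponding value of $Z$. The $a\le A$ workers in $\mathcal W_1$ answer according to $g'$. All other responding workers are honest.

Fix $\omega\in\Omega$ and write $V=g(P)$. Let $\mathcal F$ be the event that $y'\ne y$ and that $(C,V,Z')$ lies in the support of $(C,V,Z)$.

On $\mathcal F$ the master must declare failure. To see this, take a polynomial $g''$ that realizes $(C,V,Z')$. It explains the trusted values and all received responses outside $\mathcal A$. The master would thus have the same view if the polynomial were $g''$ and $\mathcal A$ were Byzantine. The correct output would then be $y'\ne y$.

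It remains to bound the probability of $\mathcal F$. Since $R_0$ is a function of $Z$,
$$\begin{aligned}
I(Z;V\mid C)&\le I(Z;V\mid g(Q),y_J)\\
&=I(y;V\mid g(Q),y_J)+I(R;V\mid y,g(Q))\\
&\le(1+\epsilon)\delta/s .
\end{aligned} \tag{6}$$
The first term in the middle line is zero by (3), applied to $Q\cup P$.

Consider two laws for $(C,V,Z,Z')$:
$$\mu=p(c,v,z)\,p(z'\mid c),\qquad \tilde\mu=p(c,v,z)\,p(z'\mid c,v).$$
The attack produces $\mu$, and $\mathrm{KL}(\tilde\mu\,\|\,\mu)=I(Z;V\mid C)$. Under $\tilde\mu$, the support condition in $\mathcal F$ always holds, and $y'$ is a guess of $y$ made from $(C,V)$.

Given $(g(Q),y_J,V)$, the vector $y$ is uniform on $q^{k-|J|}$ values, by (3). The remaining variable $R_0$ takes at most $q^{(W-a)\ell}$ values. Therefore
$$\tilde\mu(y'=y)\le q^{(W-a)\ell-k+|J|}\le q^{-\epsilon k}\le\epsilon. \tag{7}$$

So $\tilde\mu(\mathcal F)\ge1-\epsilon$. Data processing for the indicator of $\mathcal F$ gives
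$$I(Z;V\mid C)\ge(1-\epsilon)\log_q\frac1{\mu(\mathcal F)}-\log_q2 .$$
We combine this with (6) and average over $\omega$:
$$2\eta\ \ge\ \frac\epsilon4\Big(\frac\epsilon2\Big)^{2b}\cdot\frac14\,q^{-\frac{(1+\epsilon)\delta}{(1-\epsilon)s}} .$$
Now (1) follows from (5) and $32/\epsilon\le(2/\epsilon)^{Dt/\epsilon}$. ∎

*Proof of the converse in Theorem 1:* We may assume $K>W-a$. Along the sequence of schemes, $\eta\to0$, $\delta/\ell\to W-K$ and $\sigma/\ell\to K-W+a$. For each sufficiently small fixed $\epsilon$, Theorem 2 eventually applies. Passing to the limit and then letting $\epsilon\to0$ gives
$$(D-1)(K-W+a)\le\tau(W-K),$$
which is $K\le K^*(\tau)$. ∎

The bound also applies to a single prover that sends the $k$ outputs together with a proof.

**Corollary 1.** *Consider one-message proofs of $y$, with $n\ge k$, perfect completeness and soundness error $\eta$. Suppose that the verifier accesses $g$ only through $t$ nonadaptive queries that are independent of the message. If $q\to\infty$, $t=o(k)$ and $t/\log_q(1/\eta)\to\tau>0$, then the message has at least $(1+\frac{D-1}{\tau}-o(1))k$ symbols.*

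*Proof:* Take $N=2$, $A=1$ and $S=T=0$. Each worker receives $X$, evaluates $g$ everywhere, and sends the prover's message. The master verifies both messages with the same queries. It declares failure only if both pass and their outputs differ. This is a scheme with $W=a=1$, so Theorem 1 applies. ∎

In particular, the length $D(k-1)+1$ of the curve proof [9] is asymptotically optimal in this class for one query and soundness $q^{-1+o(1)}$.

The next statement is proved in the Appendix.

**Proposition 1.** *If the master may also output a wrong result, and $\eta$ bounds the probability that it does not output $y$, then every achievable pair satisfies $K\le K^*(2\tau)$.*

## V. Aligned Folded Lagrange Coded Computing

There are two ways to shorten the responses. We can add the values of $g$ along $\nu$ curves, which costs more trusted evaluations. We can also take traces to a subfield, which costs reliability. One construction covers both.

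**Theorem 3.** *Let $\nu,e,r,h$ be positive integers. Put $\tau=\nu e$ and $\ell=(\tau+D-1)h$, and let $q=q_0^e$ for a prime power $q_0\ge2Ne\ell$. For every $n$ there is a scheme with*
$$k=K^*(\tau)\,\ell,\qquad t=\nu r,\qquad \eta\le\binom{N-S}{A}\Big(\frac{2Ne\ell}{q_0}\Big)^r. \tag{8}$$
*Each worker makes $\tau\ell$ evaluations if $A\ge W$, and at most $\nu W(e\ell)^2$ otherwise.*

Letting $h\to\infty$, with $q_0$ growing superpolynomially in $h$, gives $\limsup t/\log_q(1/\eta)\le\nu e$. So Theorem 3 completes the proof of Theorem 1. The choice $e=1$ works over every sufficiently large field.

We first build a function that certifies a set of outputs. Let $\mathbb F_0=\mathbb F_{q_0}$, and let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_0$ be the trace. Take integers $\kappa\ge1$ and $\kappa'\ge0$ with $\nu\kappa\le q_0/2$. Choose pairwise nonconjugate elements $\theta_1,\dots,\theta_{\nu\kappa}\in\mathbb F_q$ of degree $e$ over $\mathbb F_0$. They exist because there are at least $q_0^e/(2e)\ge q_0/2$ monic irreducible polynomials of degree $e$. The set $\Lambda=\mathbb F_0\setminus\{\theta_j\}$ has at least $q_0/2$ elements.

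Split the first $\nu\kappa$ inputs into $\nu$ groups of size $\kappa$. For group $\rho$, let $\Pi_\rho(z)$ be the product of its factors $z-\theta_j$. Let $u_\rho$ be a curve of degree less than $\kappa+\kappa'$ with $u_\rho(\theta_j)=X_j$ for every $j$ in that group. The *certificate* is the function
$$\varphi(\lambda)=\operatorname{Tr}\sum_{\rho=1}^{\nu}\frac{g(u_\rho(\lambda))}{\Pi_\rho(\lambda)},\qquad\lambda\in\Lambda. \tag{9}$$
One value of $\varphi$ costs $\nu$ evaluations of $g$. For $e=1$, this is the form of a CSA response [3].

**Lemma 5.** *Suppose that $d_0=(\tau+D-1)\kappa+D\kappa'\le|\Lambda|$. Then $\varphi$ lies in an $\mathbb F_0$-space of dimension $d_0$ that does not depend on $g$ or the curves. Each nonzero member of this space has fewer than $d_0$ zeros. Moreover, $\varphi$ determines $g(X_1),\dots,g(X_{\nu\kappa})$.*

*Proof:* Put $\xi_j=g(X_j)/\Pi_\rho'(\theta_j)$, where $\rho$ is the group of $j$. Partial fractions give
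$$\varphi(\lambda)=\sum_{j=1}^{\nu\kappa}\sum_{i=0}^{e-1}\frac{\xi_j^{q_0^i}}{\lambda-\theta_j^{q_0^i}}+\Psi(\lambda),$$
where $\Psi\in\mathbb F_0[z]$ has degree less than $(D-1)\kappa+D\kappa'$. The pairs $(\xi,\Psi)$ form an $\mathbb F_0$-space of dimension $d_0$. The $\tau\kappa$ poles are distinct, so a nonzero pair gives a nonzero rational function. Its numerator has degree less than $d_0$. This bounds the number of zeros and shows that $\varphi$ determines $\xi$. ∎

*Proof of Theorem 3:* Put $\ell_0=e\ell$ and $\kappa=aeh$, so that $(\tau+D-1)\kappa=a\ell_0$. Assign disjoint sets of $\ell_0$ elements of $\Lambda$ to the workers. Each worker will return one symbol of $\mathbb F_0$ per element, so its alphabet has size $q^\ell$. In both cases below, $\nu\kappa\le d_0\le N\ell_0\le q_0/2$.

*Case $A\ge W$.* We certify all $k=\nu\kappa=K^*(\tau)\ell$ inputs. Take $\kappa'=T\ell_0$, and choose the curves independently and uniformly subject to their interpolation conditions. For each of its elements $\alpha$, a worker receives $u_1(\alpha),\dots,u_\nu(\alpha)$ and returns $\varphi(\alpha)$. Any $T$ workers see $T\ell_0$ points of each curve, and these points are jointly uniform.

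Here $d_0=(W+DT)\ell_0=(N-S-A)\ell_0$. So any $N-S-A$ responses define one candidate certificate, and hence one candidate output.

*Case $A<W$.* We certify only $\nu\kappa=A\tau h$ inputs, using $\kappa'=0$ and so $d_0=A\ell_0$. We add $(W-A)\ell$ uncertified inputs, for a total of $K^*(\tau)\ell$.

Form a message $M\in\mathbb F_0^{W\ell_0}$. Its first $A\ell_0$ symbols are the values of $\varphi$ at fixed distinct points of $\Lambda$; they determine $\varphi$. Its other $(W-A)\ell_0$ symbols are the traces $\operatorname{Tr}(c\,g(X_j))$, where $X_j$ is uncertified and $c$ runs over a basis of $\mathbb F_q$ over $\mathbb F_0$. Thus $M$ determines $y$. Every symbol has the form
$$M_j=\operatorname{Tr}\sum_{\rho=1}^\nu c_{j\rho}\,g(p_{j\rho}),$$
where the coefficients are public and the master knows the points.

Choose distinct $\beta_1,\dots,\beta_{W\ell_0}\in\mathbb F_0$ that are assigned to no worker. Choose independent uniform curves $v_{j\rho}$ of degree at most $T\ell_0$ with $v_{j\rho}(\beta_j)=p_{j\rho}$. For each of its elements $\alpha$, a worker receives all $v_{j\rho}(\alpha)$. Any $T$ shares are again uniform. The worker returns
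$$\sum_j\frac{\operatorname{Tr}\sum_\rho c_{j\rho}\,g(v_{j\rho}(\alpha))}{\alpha-\beta_j}=\sum_j\frac{M_j}{\alpha-\beta_j}+\Psi_0(\alpha), \tag{10}$$
where $\Psi_0\in\mathbb F_0[z]$ has degree less than $DT\ell_0$. After clearing denominators, the right side is a polynomial of degree less than $(N-S-A)\ell_0$. So any $N-S-A$ responses define one candidate $(M,\Psi_0)$, and hence one candidate certificate.

We claim that a candidate with the true certificate is entirely correct. Its difference from the true function in (10) has poles only at the $(W-A)\ell_0$ uncertified symbols. The numerator of this difference therefore has degree less than
$$(W-A+DT)\ell_0=(N-S-2A)\ell_0.$$
At least $N-S-2A$ of the workers defining the candidate are honest, and the difference vanishes at all their elements. Hence the difference is zero.

*Pruning.* In both cases, the master takes $N-S$ responses and forms the $\binom{N-S}{A}$ candidates. At least one is correct. In parallel with the workers, it has computed $\varphi$ at $r$ independent uniform points of $\Lambda$. It discards each candidate whose certificate disagrees with these values. It returns the survivors' output if they all agree, and declares failure otherwise.

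The correct candidate always survives, so the output is never wrong. A wrong candidate has a wrong certificate and is independent of the $r$ points. By Lemma 5, it survives with probability at most $(d_0/|\Lambda|)^r$. A union bound gives (8). ∎

The scheme applies entrywise to matrix-valued polynomials, with the same trusted points. It also shows what the master gains by waiting, as in the deterministic pruning of [2].

**Corollary 2.** *Suppose that the master may choose its trusted point after receiving the responses. For each $e\ge1$ and all sufficiently large prime powers $q_0$, rate $K^*(e)$ is attained over $\mathbb F_{q_0^e}$ with one trusted evaluation and no failures. This rate tends to $W$ as $e\to\infty$.*

*Proof:* Take $\nu=1$. Two distinct candidate certificates agree at fewer than $N\ell_0$ points. If $q_0>2N\ell_0\binom{N-S}{A}^2$, then some $\lambda\in\Lambda$ separates all of them. The master computes $\varphi(\lambda)$. ∎

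By Theorem 2, a master that works in parallel and never fails is asymptotically limited to rate $W-a$.

Table I compares the schemes for the parameters used in [2]. The last three rows are limits for large fields and batches. By Theorem 1, each of them is optimal for its value of $\tau$.

**Table I.** Largest $A$ for $N=1000$, $K=180$, $T=11$, $S=20$ and $D=2$.

| Scheme | $A$ | Evaluations per returned symbol |
|---|---|---|
| LCC [1] | 299 | 1 |
| CSA [3] | 389 | 180 |
| FLCC [2], $\tau=1$ | 598 | 1 |
| Theorem 3, $\tau=2$ | 688 | 2 |
| Theorem 3, $\tau=10$ | 760 | 10 |

**Remark 1.** The workload for $A<W$ can be reduced by letting $L$ message symbols share the same $\nu$ curves. This raises the degree bound on $\Psi_0$ by $D(L-1)$. Dropping $\lceil D(L-1)/e\rceil$ uncertified inputs restores both degree counts in the proof. For $0<\epsilon<1-A/W$ and large $\ell$, this gives rate at least $K^*(\tau)-\epsilon W$ with $O(\tau D/\epsilon)$ evaluations per returned symbol.

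**Remark 2.** The decoder above enumerates subsets of workers. If the workers' elements are consecutive powers of a primitive element, then the responses form a folded Reed–Solomon codeword up to known scalings. With $\epsilon N$ extra workers and large $\ell$, the decoder of [14] confines the candidates to an affine space of dimension $O(1/\epsilon)$. Within that space, each candidate is determined by $O(1/\epsilon)$ of the workers it agrees with. So $N^{O(1/\epsilon)}$ linear systems suffice to list them.

## VI. Conclusion

For black-box polynomials in many variables and side information computed in parallel, we determined the optimal rate at every positive integer value of $\tau$. Trusted evaluations, reliability and download trade against one another through this one parameter, and FLCC attains one endpoint of the trade-off when adversaries are numerous. We leave open achievability at noninteger $\tau$, the factor two in Proposition 1, a converse for jointly coded matrix outputs, and the least workload at the optimal rate.

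## Appendix

*Proof of Proposition 1:* Fix $X$, the shares and $G_0$ as in Section IV-A, so that every attack has error probability at most $2\eta$. Choose $\mathcal W_2\subseteq\mathcal A$ of size $a$. For $i=1,2$, let $R^{(i)}$ be the honest responses of $\mathcal W_0\cup\mathcal W_i$, and put $Z_i=(R^{(i)},y)$.

Let the $A$ workers in $(\mathcal A\cup\mathcal W_1)\setminus\mathcal W_i$ send fixed symbols. The proof of Lemma 2, with Fano's inequality, gives $H(R^{(i)}\mid y)\le\delta+1$. Run the proof of Lemma 4 with the sum of the two mutual informations. As in (6), every $\omega\in\Omega$ then satisfies
$$I^*:=I(Z_1;V\mid C)+I(Z_2;V\mid C)\le2(1+\epsilon)(\delta+1)/s .$$

Consider two attacks. In attack $i$, the set $\mathcal W_i$ is honest, and $\mathcal W_{3-i}$ answers according to a polynomial resampled given $C$. The set $\mathcal A\setminus\mathcal W_2$ sends fixed symbols. Each attack uses $A$ workers. Let $Z_1$ and $Z_2$ now refer to the polynomials used by $\mathcal W_1$ and $\mathcal W_2$, with outputs $y^{(1)}$ and $y^{(2)}$. The master's view is the same function of $(V,Z_1,Z_2)$ in both attacks, and the correct output in attack $i$ is $y^{(i)}$.

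Put
$$\tilde\mu=p(c,v)\,p(z_1\mid c,v)\,p(z_2\mid c,v),\qquad L_i=\frac{p(z_i\mid c,v)}{p(z_i\mid c)}.$$
On the support of $\tilde\mu$, attack $i$ has law $\tilde\mu/L_{3-i}$. When $y^{(1)}\ne y^{(2)}$, the output is wrong in at least one attack. So, given $\omega$, the two error probabilities sum to at least
$$\mathbb E_{\tilde\mu}\big[\mathbf 1\{y^{(1)}\ne y^{(2)}\}\,q^{-Y}\big],\qquad Y=\sum_{i=1}^2\max\{\log_qL_i,0\}.$$

The indicator has mean at least $1-\epsilon$, as in (7). Since $x\log_q(1/x)\le\log_q2$ on $[0,1]$, we have $\mathbb E_{\tilde\mu}Y\le I^*+\log_q4$. Jensen's inequality, conditioned on $y^{(1)}\ne y^{(2)}$, shows that the displayed expectation is at least $\frac1{32}q^{-I^*/(1-\epsilon)}$. Averaging over $\omega$ gives
$$4\eta\ge\frac{\epsilon}{128}\Big(\frac\epsilon2\Big)^{2b}q^{-\frac{2(1+\epsilon)(\delta+1)}{(1-\epsilon)s}} .$$
The limits taken for Theorem 1 now yield $(D-1)(K-W+a)\le2\tau(W-K)$, which is $K\le K^*(2\tau)$. ∎
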